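# Breakdown and minimax bias under scattered outliers in partially linear additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline $MM$-estimators for partially linear additive models are built on a high-breakdown regression procedure. Their breakdown point nevertheless tends to zero, because a few outliers can fill the support of one $B$-spline. We ask how many outliers can be tolerated when they are scattered, in the sense that they form at most a proportion $\alpha$ of every thin slice $\{X_j\in I\}$. The $MM$-estimator tolerates a positive proportion that does not depend on the number of knots. However, with two or more additive components and a continuous design density, it breaks down strictly before $1/4$. If the components may jump, no estimator can pass $1/4$. For continuous components this barrier disappears: a constrained $MM$-estimator attains $1/2$ and agrees with the original one on clean data. Finally, for independent covariates, we find the exact minimax bias for increments of the additive components at every $\alpha<1/2$. It is half the length of the interval whose capacity, for a kernel determined by the errors, equals $1/(1-2\alpha)$. For Laplace errors it is $4\sigma\alpha/(1-2\alpha)$.

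## 1 Introduction

In a partially linear additive model one observes independent copies $(Y_i,\mathbf Z_i,\mathbf X_i)$, $1\le i\le n$, of a vector in $\mathbb R\times\mathbb R^q\times[0,1]^p$ satisfying

$$Y=\mu+\boldsymbol\beta^{\mathsf T}\mathbf Z+\sum_{j=1}^p\eta_j(X_j)+\sigma\varepsilon. \tag{1}$$

To resist both vertical outliers and high-leverage points, Boente and Martínez (2021) approximated each $\eta_j$ by $B$-splines and applied the $MM$-estimator of Yohai (1987). They studied its large-sample behaviour at the model and assessed its robustness by simulation. Boente and Martínez (2024) extended the approach to variable selection.

The breakdown point of Donoho and Huber (1983) cannot explain those simulations. With $k$ knots, adding a multiple of one $B$-spline to the responses alters about $n/k$ observations and moves an equivariant estimator arbitrarily far. Every such estimator, robust or not, thus has breakdown point $O(1/k)$. This is an instance of the bounds for designed experiments in Müller (1995). The outliers of Boente and Martínez (2021), however, are spread over the design. Their third contamination scheme deliberately places one leverage point in each square of a $3\times3$ grid, so that every horizontal or vertical strip receives only a few.

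This suggests the question studied here. If the outliers form at most a proportion $\alpha$ of every thin slice $\{X_j\in I\}$ and are otherwise arbitrary, how large may $\alpha$ be, and how much bias is unavoidable? When $p\ge2$ the restriction involves only one-dimensional margins. Whole boxes of the cube may be corrupted, so the good observations need not hold a local majority.

We show that the $MM$-estimator withstands a positive $\alpha$ but fails before $1/4$, that the best possible value is $1/2$, and that the minimax bias can be computed exactly. The gap between $1/4$ and $1/2$ comes from continuity. Suppose two additive surfaces agree on a fixed share of every section $\{X_1=x\}$. The difference of their first components can then take only finitely many values, so it is constant if it is continuous. A criterion that sums a loss over the whole sample misses this, since a spline can imitate a jump at the cost of a vanishing fraction of the data.

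The closest earlier work concerns discrete additive structures. Terbeck and Davies (1998) characterized identifiable outlier patterns in two-way tables, and Huang *et al.* (2017) studied deterministic outlier patterns in translation synchronization. The checkerboard pattern behind the value $1/4$ is familiar in that setting, and we claim no novelty for it. In nonparametric regression, Zhao and Wan (2023) obtained minimax rates, up to logarithms, when the total number of outliers is bounded. They repair concentrated attacks by means of a known Lipschitz constant, whereas our bounds involve no smoothness constant. For uncontaminated data, Cattaneo *et al.* (2024) proved uniform consistency of partitioning-based $M$-estimators, with the coefficients restricted to a box when the loss is not convex. Minimax bias theory goes back to Huber (1964) for location; see Martin *et al.* (1989) and He and Simpson (1993) for linear regression. We know of no earlier exact minimax bias for additive models.

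Section 2 defines the contamination model and the estimators. Breakdown is studied in Section 3 and minimax bias in Section 4. Section 5 collects some final comments, and the Appendix contains the proofs.

## 2 The robust estimators

### 2.1 Preliminaries

Throughout, $p\ge2$ and $q$ are fixed. Let $\Theta$ be the set of $\mathbf t=(a,\mathbf b,g_1,\dots,g_p)$ with $a\in\mathbb R$, $\mathbf b\in\mathbb R^q$, and $g_j$ continuous on $[0,1]$ with $\int_0^1g_j=0$. The true parameter is $\boldsymbol\theta=(\mu,\boldsymbol\beta,\eta_1,\dots,\eta_p)\in\Theta$. Write

$$m_{\mathbf t}(\mathbf z,\mathbf x)=a+\mathbf b^{\mathsf T}\mathbf z+\sum_jg_j(x_j),\qquad \pi(\mathbf t,\boldsymbol\theta)=|a-\mu|+\|\mathbf b-\boldsymbol\beta\|+\sum_j\|g_j-\eta_j\|_\infty .$$

Divide $[0,1]$ into $k=k_n$ equal *cells*. Let $\mathcal S$ be the space of splines of fixed order $\ell\ge2$ with simple knots at the division points. Its elements are continuous. Let $\Theta_n$ consist of the $\mathbf t\in\Theta$ with all $g_j\in\mathcal S$. Its dimension is $1+q+K$, where $K=p(k+\ell-2)$.

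### 2.2 Scattered contamination

Divide $[0,1]$ also into $N=N_n$ equal intervals, where $N$ is a multiple of $k$, possibly $k$ itself. A *slice* is a set $J=\{\mathbf x:x_j\in I\}$, with $I$ one of these intervals. Let $n_J$ be the number of $\mathbf X_i$ in $J$.

An *$\alpha$-contamination* of the sample is any collection $(Y_i^*,\mathbf Z_i^*,\mathbf X_i)$, $1\le i\le n$, such that

$$\#\{i:\mathbf X_i\in J,\ (Y_i^*,\mathbf Z_i^*)\ne(Y_i,\mathbf Z_i)\}\le\alpha\,n_J\qquad\text{for every slice }J.$$

The positions and values of the outliers may depend on the whole sample. Denote the set of these collections by $\mathcal C_n(\alpha)$. The *slice breakdown point* of an estimator $T$ is

$$\alpha_n^*(T)=\sup\Big\{\alpha\in[0,1]:\ \sup_{\mathcal C_n(\alpha)}\pi(T,\boldsymbol\theta)<\infty\Big\}.$$

### 2.3 The $MM$-estimator and a constrained version

Let $\rho_0$ and $\rho_1$ be bounded loss functions, and put $r_i(\mathbf t)=Y_i^*-m_{\mathbf t}(\mathbf Z_i^*,\mathbf X_i)$. The $S$-scale and the $MM$-estimator of Boente and Martínez (2021), with their choice $b=1/2$, are

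$$\widehat\sigma=\inf_{\mathbf t\in\Theta_n}\inf\Big\{s>0:\sum_{i=1}^n\rho_0\Big(\frac{r_i(\mathbf t)}s\Big)\le\frac{n-q-K}2\Big\},\qquad \widehat{\boldsymbol\theta}\in\operatorname*{argmin}_{\mathbf t\in\Theta_n}\sum_{i=1}^n\rho_1\Big(\frac{r_i(\mathbf t)}{\widehat\sigma}\Big). \tag{2}$$

We also measure a fit by its residual scale in the worst slice:

$$S(\mathbf t)=\max_J\ \inf\Big\{s>0:\sum_{\mathbf X_i\in J}\rho_0\Big(\frac{r_i(\mathbf t)}s\Big)\le\frac{n_J}2\Big\},\qquad \widetilde\sigma=\inf_{\mathbf t\in\Theta_n}S(\mathbf t).$$

The *constrained $MM$-estimator* $\widetilde{\boldsymbol\theta}$ minimizes the second criterion in (2) over

$$\{\mathbf t\in\Theta_n:S(\mathbf t)\le2\widetilde\sigma\}.$$

Pairing an efficient criterion with a constraint that secures robustness is in the spirit of Mendes and Tyler (1996). The essential point here is the maximum over slices. Our results hold for any choice among the minimizers. On samples where a definition fails, for instance because $\widehat\sigma=0$, the estimator may be defined arbitrarily.

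## 3 Breakdown results

Let $\lambda$ be Lebesgue measure on $[0,1]^p$. We use the following assumptions.

**C1** The error $\varepsilon$ is independent of $(\mathbf Z,\mathbf X)$. Its distribution $F$ has a bounded even density $f$ that is continuous at $0$, non-increasing on $[0,\infty)$, and strictly decreasing on some interval $[0,u_0]$.

**C2** Each of $\rho_0,\rho_1$ is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. It is strictly increasing on $\{u\ge0:\rho(u)<1\}$ and has two bounded continuous derivatives.

**C3** $k\to\infty$ and $N(k+\log N)/n\to0$.

**C4** The law of the covariates satisfies $\kappa^{-1}Q_0\otimes\lambda\le P_{\mathbf Z,\mathbf X}\le\kappa\,Q_1\otimes\lambda$ for some $\kappa\ge1$. Here $Q_0$ and $Q_1$ are probabilities on $\mathbb R^q$, $Q_0$ is not supported by an affine hyperplane, and $Q_1$ has a finite second moment.

**C5** $\mathbb P(\mathbf b^{\mathsf T}\mathbf Z=a)=0$ for all $a$ and all $\mathbf b\ne\mathbf 0$.

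**Remark 3.1.** The bisquare loss satisfies **C2**. When $N=k$, **C3** asks that $k\to\infty$ and $k^2/n\to0$, which covers the growth rates considered by Boente and Martínez (2021). Assumption **C4** allows dependent covariates and holds in their Models 1, 3, 4 and 5. The $\eta_j$ are only required to be continuous. A statement holds *with high probability* if it holds on events whose probabilities tend to one.

The first result gives a robustness guarantee for the unmodified estimator.

**Theorem 3.1.** *Assume **C1** to **C4**. There are $\alpha_0>0$ and $C<\infty$, not depending on $\boldsymbol\theta$, $k$ or $N$, such that for $0\le\alpha\le\alpha_0$,*

$$\sup_{\mathcal C_n(\alpha)}\pi(\widehat{\boldsymbol\theta},\boldsymbol\theta)\le C\sqrt\alpha+o_{\mathbb P}(1).$$

**Remark 3.2.** For $\alpha=0$ this is uniform consistency. We do not rely on the consistency theorem of Boente and Martínez (2021). Its proof uses their condition C7, which bounds $\mathbb P(m_{\mathbf t}(\mathbf Z,\mathbf X)=0)$ away from one over all $\mathbf t\neq\mathbf 0$. Under **C4** that condition fails, as a function $g_1$ with small support shows.

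Next we bound what can be achieved by summing a loss over the sample. Given finite unions of intervals $A,B\subset[0,1]$, define the checkerboard $D$ and its largest marginal share $d$ by

$$D=\{\mathbf x:\mathbb I_A(x_1)\ne\mathbb I_B(x_2)\},\qquad d=\max_j\operatorname{ess\,sup}\mathbb P(\mathbf X\in D\mid X_j).$$

**Theorem 3.2.** *Assume **C1** to **C4** and $0<d<1$. Let $T$ minimize $\sum_i\rho(r_i(\mathbf t)/\widehat\sigma)$ over $\Theta_n$.*

*(a) If $\rho$ is as in **C2**, then $\alpha_n^*(T)\le(1/2-c)\,d+o_{\mathbb P}(1)$ for some $c>0$.*

*(b) Suppose instead that $\rho\ge0$ is even, continuous, unbounded and non-decreasing on $[0,\infty)$, with $\rho(u+1)/\rho(u)\to1$ as $u\to\infty$. Then $\alpha_n^*(T)\le d/2+o_{\mathbb P}(1)$.*

*(c) If $X_1,\dots,X_p$ are independent, or if $\mathbf X$ has a continuous density on $[0,1]^p$, then (a) and (b) hold with $d=1/2$.*

Thus the $MM$-estimator fails strictly before $1/4$, and the $L_1$, Huber and Cauchy estimators fail no later than $1/4$. Dependence can make matters much worse. Take $p=2$ and $A=B=[0,1/2]$, and let $\mathbf X$ have density $2d$ on $D$ and $2-2d$ elsewhere. Then all these estimators fail by $d/2$, which can be arbitrarily small.

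The constrained estimator has neither defect.

**Theorem 3.3.** *Assume **C1** to **C5**.*

*(a) For every $\alpha<1/2$ and $s>0$ there is $M<\infty$, not depending on $\boldsymbol\theta$, $k$ or $N$, with the following property. With high probability, for every $\alpha$-contamination, every $\mathbf t\in\Theta_n$ with $S(\mathbf t)<s$ satisfies $\pi(\mathbf t,\boldsymbol\theta)\le M$.*

*(b) For every $\alpha<1/2$ there is $M_\alpha<\infty$, again not depending on $\boldsymbol\theta$, $k$ or $N$, such that $\sup_{\mathcal C_n(\alpha)}\pi(\widetilde{\boldsymbol\theta},\boldsymbol\theta)\le M_\alpha$ with high probability. Hence $\alpha_n^*(\widetilde{\boldsymbol\theta})\ge1/2-o_{\mathbb P}(1)$.*

*(c) There is $\alpha_1>0$ such that, with high probability, the constrained and unconstrained problems have the same minimizers for every $\alpha_1$-contamination.*

*(d) Any estimator $T$ that is equivariant under the addition of $m_{\mathbf t}$, $\mathbf t\in\Theta_n$, to the responses has $\alpha_n^*(T)\le1/2+o_{\mathbb P}(1)$.*

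**Remark 3.3.** By (c), the constraint changes neither the rates nor the limit distributions of the $MM$-estimator at the model. Part (a) applies to any spline fit, however it was computed. The easily evaluated number $S(\mathbf t)$ therefore gives a check on the output of a heuristic algorithm. Assumption **C5** is used only to bound $a$ and $\mathbf b$.

## 4 Minimax bias of the additive components

Fix $j$ and $x\ne x'$. We estimate the increment $\Delta(\boldsymbol\theta)=\eta_j(x)-\eta_j(x')$, which does not depend on how the components are centred. As in Huber (1964), the central model is treated as known, so estimators may use $F$, $\sigma$, $P_{\mathbf Z,\mathbf X}$ and $\alpha$.

The *minimax bias* $\mathcal B(\alpha)$ is the infimum of the numbers $M$ for which some sequence of estimators $T_n$ satisfies, for every $\boldsymbol\theta\in\Theta$,

$$\sup_{\mathcal C_n(\alpha)}|T_n-\Delta(\boldsymbol\theta)|\le M\quad\text{with high probability.}$$

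Define the overlap kernel of the errors and the minimal energy of an interval by

$$\Gamma(u)=\int\min\{f(y),f(y-u)\}\,dy=\mathbb P\Big(|\varepsilon|>\frac{|u|}2\Big),\qquad W(L)=\min_\nu\iint\Gamma(u-v)\,d\nu(u)\,d\nu(v),$$

where $\nu$ ranges over the probabilities on $[0,L]$. The number $1/W(L)$ is the capacity of $[0,L]$.

**Proposition 4.1.** *Assume **C1**.*

*(a) A minimizer $\nu_L$ exists and satisfies $\Gamma*\nu_L=W(L)$ on $[0,L]$. For every probability $\nu$ on $\mathbb R$ and every closed interval $I$ of length $L$, $\min_I\Gamma*\nu\le W(L)$.*

*(b) $W$ is a continuous, strictly decreasing map from $[0,\infty)$ onto $(0,1]$.*

*(c) $W(L)=1-f(0)L/2+o(L)$ as $L\to0$, and $LW(L)\to4\,\mathbb E|\varepsilon|\in(0,\infty]$ as $L\to\infty$. If $f(u)=e^{-|u|}/2$, then $W(L)=4/(4+L)$.*

Part (a) is a form of Frostman's theorem; see Fuglede (1960). The Laplace formula is the magnitude of a segment computed by Leinster and Willerton (2013). We include a short proof for completeness.

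**Theorem 4.2.** *Assume **C1**, **C3**, **C4** and $N/k\to\infty$, and let $0<\alpha<1/2$.*

*(a) If $\mathbf Z,X_1,\dots,X_p$ are independent, then*

$$\mathcal B(\alpha)=\frac\sigma2\,W^{-1}(1-2\alpha). \tag{3}$$

*The upper bound holds simultaneously for all $j,x,x'$. The lower bound holds even if the components are infinitely differentiable and only the responses are contaminated.*

*(b) Without independence, $\mathcal B(\alpha)\le(\sigma/2)\,W^{-1}\{(1-2\alpha)/\kappa^2\}<\infty$.*

*(c) Under the independence in (a), enlarge $\Theta$ by allowing $\eta_1$ and $\eta_2$ one jump each. If $j=1$ and $x,x'$ lie on opposite sides of the median of $X_1$, the minimax bias is infinite for every $\alpha>1/4$.*

**Remark 4.1.** The value (3) does not depend on $p\ge2$, on $q$, or on the marginal laws of the covariates. By Proposition 4.1(c),

$$\mathcal B(\alpha)\sim\frac{2\sigma\alpha}{f(0)}\quad(\alpha\to0),\qquad (1-2\alpha)\,\mathcal B(\alpha)\to2\sigma\,\mathbb E|\varepsilon|\quad(\alpha\to1/2),$$

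and $\mathcal B(\alpha)=4\sigma\alpha/(1-2\alpha)$ for Laplace errors.

For comparison, the difference of two sample medians has maximal bias $2\sigma F^{-1}(1/2+\alpha)$ when a proportion $\alpha$ of each sample is replaced. This agrees with (3) to first order as $\alpha\to0$, so the other components cost nothing under light contamination. Near $1/2$ they are costly. For normal errors the bias of the medians grows like $\sqrt{\log\{1/(1-2\alpha)\}}$, while (3) grows like $1/(1-2\alpha)$.

## 5 Final comments

Slice breakdown distinguishes between spline estimators whose usual breakdown points all tend to zero. It shows that the estimator of Boente and Martínez (2021) resists a fixed proportion of scattered outliers, including leverage points. It also shows that summing the loss over the sample forfeits at least half of the attainable proportion in the designs of Theorem 3.2(c), and that a constraint on the slice scales recovers it.

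We have not determined the exact slice breakdown point of the unconstrained $MM$-estimator, nor the exact minimax bias for dependent covariates or unknown scale. The constrained estimator is not claimed to attain (3), and we give no efficient algorithm for computing it. The number of knots is deterministic throughout, and the $\mathbf X_i$ are not contaminated.

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $\boldsymbol\theta$ or the contamination. Put $\tau(u)=\min(u^2,1)$, so that

$$\tau(u+v)\le2\tau(u)+2\tau(v),\qquad \tau(uv)\ge\tau(u)\tau(v).$$

Write $\operatorname{osc}g=\max g-\min g$. A *band* is a non-empty union of slices in the same coordinate; the whole cube is a band. For a band $U$, let $P_U$ be the law of $(Y,\mathbf Z,\mathbf X)$ given $\mathbf X\in U$, and let $P_U^*$ be the empirical law of the contaminated observations with $\mathbf X_i\in U$.

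### A.1 Auxiliary results

We use two classical inequalities for a polynomial $g$ of degree less than $\ell$ on an interval $I$ (Borwein and Erdélyi, 1995, Chapter 5).

* *Remez:* if $E\subset I$ and $|E|\ge\gamma|I|$, then $\sup_I|g|\le(4/\gamma)^{\ell-1}\sup_E|g|$.
* *Markov:* $\sup_I|g'|\le2\ell^2|I|^{-1}\sup_I|g|$.

By the first, $|g|\ge8^{-\ell}\sup_I|g|$ on at least half of $I$. Hence

$$\tau\big(\sup_I|g|\big)\le\frac C{|I|}\int_I\tau(g). \tag{A.1}$$

As a basis of $\mathcal S$ we take the $B$-splines on the equally spaced knots, extended beyond $[0,1]$. They are non-negative and sum to one, and each is active on at most $\ell$ consecutive cells. Those active on a given cell form a basis of the polynomials of degree less than $\ell$, and this basis is the same for every cell up to an affine change of variable. The corresponding coefficients of $g\in\mathcal S$ are therefore bounded by $C\sup|g|$ over that cell.

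Let $\mathcal A_n$ be the class of Boolean combinations of two sets of the form $\{vy\ge m_{\mathbf t}(\mathbf z,\mathbf x)\}$, with $v\in\mathbb R$ and $\mathbf t\in\Theta_n$. These sets come from a vector space of functions of dimension $O(k)$, so $\mathcal A_n$ has VC dimension $O(k)$. For $m$ independent observations and a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/m}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

**Lemma A.1.** *Assume **C3** and **C4**.*

*(a) There is a sequence $\delta_n\to0$ such that, with high probability,*

$$|P_U^*\phi-P_U\phi|\le\alpha+\delta_n \tag{A.2}$$

*for all $\alpha$, all $\alpha$-contaminations, all bands $U$ and all $\phi$ of two kinds: indicators of sets in $\mathcal A_n$, and functions $\rho((y-m_{\mathbf t})/s)$ with $\rho$ as in **C2**, $\mathbf t\in\Theta_n$ and $s>0$.*

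*(b) Suppose that observations are marked, that the pairs (observation, mark) are i.i.d., and that $\mathbb P(\text{marked}\mid X_j)\le\alpha'<\alpha$ for all $j$. Then, with high probability, at most $\alpha n_J$ observations are marked in each slice $J$.*

*Proof.* There are $pN$ slices, each of probability at least $1/(\kappa N)$. By Chernoff's bound and **C3**, $n_J/\{n\mathbb P(\mathbf X\in J)\}\to1$ in probability, uniformly in $J$. Given the set of indices falling in $J$, the corresponding observations are i.i.d. with law $P_J$. Hoeffding's inequality and a union bound now give (b).

The VC bound, McDiarmid's inequality and a union bound show that the deviation of the clean empirical law from $P_J$, maximized over $\mathcal A_n$ and $J$, is

$$O_{\mathbb P}\big(\sqrt{N(k+\log N)/n}\big)=o_{\mathbb P}(1).$$

This extends to the functions $\rho((y-m_{\mathbf t})/s)$, which take values in $[0,1]$ and have their upper level sets in $\mathcal A_n$. It extends to bands because the ratios of the empirical to the true weights of their slices tend uniformly to one. Finally, contamination changes the average of a $[0,1]$-valued function over a band by at most $\alpha$. ∎

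Since the $\eta_j$ are continuous and $k\to\infty$, there are $\boldsymbol\theta_n\in\Theta_n$, with the same $\mu$ and $\boldsymbol\beta$, such that $\pi(\boldsymbol\theta_n,\boldsymbol\theta)\to0$. We enlarge $\delta_n$ so that $\pi(\boldsymbol\theta_n,\boldsymbol\theta)\le\delta_n$. From now on we work on the event where (A.2) holds, with $n$ large.

For $\rho$ as in **C2**, put $R_s(u)=\mathbb E\rho((\sigma\varepsilon-u)/s)$. Then

$$P_U\,\rho((y-m_{\mathbf t})/s)=P_U\,R_s(m_{\mathbf t}-m_{\boldsymbol\theta}).$$

**Lemma A.2.** *Assume **C1** and **C2**. The function $R_s$ is even, non-decreasing in $|u|$ and Lipschitz with constant $f(0)/\sigma$, and it tends to $1$ at infinity. Uniformly for $s$ in a compact subset of $(0,\infty)$,*

$$c\,\tau(u)\le R_s(u)-R_s(0)\le C\,\tau(u).$$

*Proof.* We have $1-R_s(u)=\int_0^\infty\mathbb P(|\sigma\varepsilon-u|\le sv)\,d\rho(v)$. By **C1**, each integrand is even, tends to zero, and has derivative in $[-f(0)/\sigma,0]$ for almost every $u>0$. This gives the first assertions.

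Next, $R_s'(0)=0$, the function $R_s''(u)$ is jointly continuous, and integration by parts gives

$$R_s''(0)=\frac2{s\sigma}\int_0^\infty\rho'(\sigma e/s)\,d(-f)(e)>0.$$

The two bounds follow near zero. Monotonicity and boundedness extend them to all $u$. ∎

The map $s\mapsto\mathbb E\rho_0(\sigma\varepsilon/s)$ decreases continuously and strictly from $1$ to $0$. For $\alpha<1/2$, let $s_\alpha^-\le s_\alpha^+$ be the points where it equals $1/2+\alpha$ and $1/2-\alpha$. Both tend to $s_0:=s_0^-=s_0^+$ as $\alpha\to0$.

**Lemma A.3.** *Assume **C1** to **C4**, and let $\alpha<1/2$ and $\gamma>0$. With high probability, $\widehat\sigma$ and $\widetilde\sigma$ lie in $[s_\alpha^--\gamma,\,s_\alpha^++\gamma]$ for every $\alpha$-contamination.*

*Proof.* Take $\rho=\rho_0$ and any band $U$. For fixed $s<s_\alpha^-$, (A.2) and Lemma A.2 give, for all $\mathbf t\in\Theta_n$,

$$P_U^*\rho_0((y-m_{\mathbf t})/s)\ge R_s(0)-\alpha-\delta_n>1/2.$$

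For fixed $s>s_\alpha^+$ they give

$$P_U^*\rho_0((y-m_{\boldsymbol\theta_n})/s)\le R_s(0)+\alpha+C\delta_n<(n-q-K)/(2n).$$

Apply these inequalities to the cube and to each slice. ∎

The minimum in (2) is attained whenever $\widehat\sigma>0$. Indeed, take a minimizing sequence along which each residual converges in $[-\infty,\infty]$. The finite limits are realized by some $\mathbf t$, because coordinate projections of an affine subspace are closed. The other residuals of $\mathbf t$ cost at most $1$ each, which is their limiting cost.

The next lemma is where the continuity of the splines is used.

**Lemma A.4.** *Assume **C4**. Let $H:\mathbb R\to[0,1]$ be Lipschitz and vanish at infinity, and let $\gamma\in(0,1)$. There is $M=M(H,\gamma,\kappa,\ell)$ with the following property. If $g\in\mathcal S$ and a probability $\nu$ on $\mathbb R$ satisfy*

$$\mathbb E\{(H*\nu)(g(X_j))\mid X_j\in I\}\ge\gamma$$

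*for each of the $N$ intervals $I$, then $\operatorname{osc}g\le M$, and $H*\nu\ge\gamma-Mk/N$ on the range of $g$.*

*Proof.* Choose $r>0$ with $H\le\gamma/4$ outside $[-r,r]$, and let $E=\{H*\nu\ge\gamma/2\}$. Every $a\in E$ has $\nu[a-r,a+r]\ge\gamma/4$. Hence a subset of $E$ whose points are more than $2r$ apart has at most $4/\gamma$ elements. Take a maximal such set $E_0$. Every point of $E$ is within $2r$ of $E_0$.

Let $I$ be a cell. By averaging, the hypothesis holds for $I$, so $\mathbb P(g(X_j)\in E\mid X_j\in I)\ge\gamma/2$. Thus for some $a_I\in E_0$,

$$\mathbb P(|g(X_j)-a_I|\le2r\mid X_j\in I)\ge\gamma^2/8.$$

The density of $X_j$ lies in $[\kappa^{-1},\kappa]$, so $|g-a_I|\le2r$ on a proportion at least $\gamma^2/(8\kappa^2)$ of $I$. By the Remez inequality,

$$\sup_I|g-a_I|\le r':=2r(32\kappa^2/\gamma^2)^{\ell-1}.$$

The range of $g$ is therefore covered by at most $4/\gamma$ intervals of length $2r'$. Since $g$ is continuous, its range is itself an interval, and so $\operatorname{osc}g\le8r'/\gamma$.

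By Markov's inequality applied to $g-a_I$, the function $g$ varies by at most $2\ell^2r'k/N$ on each of the $N$ intervals. Each of them contains a point $x$ with $(H*\nu)(g(x))\ge\gamma$. Since $H*\nu$ is Lipschitz with the same constant as $H$, the second assertion follows. ∎

We apply this lemma as follows. For $\mathbf t,\mathbf t'\in\Theta_n$, write $m_{\mathbf t}-m_{\mathbf t'}=g(X_j)-V$, where $g$ is the difference of the $j$th components and $V$ depends only on the other covariates. By **C4**, the conditional law of those covariates given $X_j$ is at most $\kappa^2$ times the product of $Q_1$ and Lebesgue measure. If $\nu$ is the law of $V$ under that product, then

$$\mathbb E\{H(m_{\mathbf t}-m_{\mathbf t'})\mid X_j\}\le\Lambda\,(H*\nu)(g(X_j)) \tag{A.3}$$

with $\Lambda=\kappa^2$. If $\mathbf Z,X_1,\dots,X_p$ are independent, (A.3) holds with $\Lambda=1$ and $\nu$ the actual law of $V$.

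### A.2 Proof of Theorem 3.1

Take $\alpha\le1/4$. By Lemma A.3, $\widehat\sigma$ lies in a fixed compact subset of $(0,\infty)$. Put $\omega=\alpha+\delta_n$ and $h=m_{\widehat{\boldsymbol\theta}}-m_{\boldsymbol\theta_n}$.

Suppose that $\mathbf t\in\Theta_n$ and that $m_{\mathbf t}=m_{\widehat{\boldsymbol\theta}}$ whenever $\mathbf x$ lies outside a band $U$. The terms of the criterion outside $U$ are then the same for both fits, so $\widehat{\boldsymbol\theta}$ does at least as well as $\mathbf t$ inside $U$. By (A.2) and Lemma A.2,

$$P_U\tau(h)\le C\,P_U\tau(m_{\mathbf t}-m_{\boldsymbol\theta_n})+C\omega. \tag{A.4}$$

*Step 1: a global bound.* Taking $U=[0,1]^p$ and $\mathbf t=\boldsymbol\theta_n$, and using **C4**, we get $\int\tau(h)\,d(Q_0\otimes\lambda)\le C\omega$. Write $h=a+\mathbf b^{\mathsf T}\mathbf z+\sum_jg_j(x_j)$. By Fubini's theorem there are constants $a_j$ with $\int_0^1\tau(g_j-a_j)\le C\omega$. Move these constants into $a$. The $g_j$ are then no longer centred, but they remain in $\mathcal S$, and

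$$\int_0^1\tau(g_j)\le C\omega,\qquad\int\tau(a+\mathbf b^{\mathsf T}\mathbf z)\,dQ_0\le C\omega.$$

The last integral, as a function of $(a,\mathbf b)$, has a positive minimum on the unit sphere by **C4**. It is therefore at least $c\,\tau(\|(a,\mathbf b)\|)$. For small $\omega$ we obtain $\|(a,\mathbf b)\|^2\le C\omega$.

*Step 2: a bound on each cell.* We use a discrete version of the hole-filling argument of Widman (1971). Fix $j$ and let $v=h-g_j(x_j)$. Step 1 and **C4** give $\mathbb E\{\tau(v)\mid X_j\}\le C\omega$. For the $i$th cell $I_i$ and $g\in\mathcal S$, put $e_i(g)=k\int_{I_i}\tau(g)$. Then

$$c\,e_i(g)-C\omega\le k\,\mathbb E\{\tau(g(X_j)+v)\,\mathbb I_{I_i}(X_j)\}\le C\,e_i(g)+C\omega. \tag{A.5}$$

Fix a cell index $i_0$, and for integers $r\ge0$ let $E_r=\sum_{|i-i_0|\le r\ell}e_i(g_j)$. Obtain $\bar g$ from $g_j$ by deleting every $B$-spline that is active on a cell with $|i-i_0|\le r\ell$. Then $\bar g=0$ on those cells, and $\bar g=g_j$ on the cells with $|i-i_0|>(r+1)\ell$. On each remaining cell $\sup|\bar g|\le C\sup|g_j|$, so $e_i(\bar g)\le Ce_i(g_j)$ by (A.1).

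Apply (A.4) with $m_{\mathbf t}=m_{\boldsymbol\theta_n}+v+\bar g$ and with $U$ the band formed by the cells with $|i-i_0|\le(r+1)\ell$. Multiply by $k\,\mathbb P(\mathbf X\in U)\le C(r+1)$ and use (A.5). This gives, for a constant $C_1$,

$$E_r\le C_1(E_{r+1}-E_r)+C_1(r+1)\omega.$$

Hence $E_r\le\vartheta E_{r+1}+(r+1)\omega$, where $\vartheta=C_1/(1+C_1)<1$. Since $E_r\le k$ for all $r$, iteration yields

$$e_{i_0}(g_j)=E_0\le\omega\sum_{r\ge0}(r+1)\vartheta^r\le C\omega.$$

The cell was arbitrary, so (A.1) gives $\tau(\|g_j\|_\infty)\le C\omega$. If $\alpha_0$ is small enough, then $\|g_j\|_\infty\le C\sqrt\omega$. Centring the $g_j$ again and passing from $\boldsymbol\theta_n$ to $\boldsymbol\theta$ gives $\pi(\widehat{\boldsymbol\theta},\boldsymbol\theta)\le C\sqrt\omega$. ∎

### A.3 Proof of Theorem 3.2

Fix $\bar\alpha\in(d/2,1/2)$. By Lemma A.3, $\widehat\sigma$ lies in a fixed compact set $\mathcal V\subset(0,\infty)$ for all $\bar\alpha$-contaminations. Put $p_D=\mathbb P(\mathbf X\in D)>0$.

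Let $g_A$ be the sum of the $B$-splines whose supports in $[0,1]$ lie within $A$, and define $g_B$ likewise. Put $h(\mathbf x)=g_A(x_1)-g_B(x_2)$. Then $|h|\le1$, and $|h|=\mathbb I_D$ outside a set $G_n$ of probability $O(1/k)$.

Mark each observation with $\mathbf X_i\in D\setminus G_n$ independently with probability $u$, where $ud<\bar\alpha$. Let $O$ be the set of marked indices, and let $O'=\{i\notin O:h(\mathbf X_i)\ne0\}$. Then, in probability,

$$|O|/n\to u\,p_D,\qquad|O'|/n\to(1-u)\,p_D.$$

For $w>0$ and $i\in O$, set $Y_i^*=m_{\boldsymbol\theta_n}(\mathbf Z_i,\mathbf X_i)+wh(\mathbf X_i)$, and change nothing else. Fix $\alpha\in(ud,\bar\alpha)$. By Lemma A.1(b), with high probability this is an $\alpha$-contamination for all $w$.

Fix the sample, and suppose that $T$ remains bounded as $w\to\infty$. Its residuals on $O$ are then at least $w-M$ in absolute value, for some finite $M$. We compare $T$ with the fit $m_{\boldsymbol\theta_n}+wh$, whose residuals on $O$ vanish.

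*(b)* Enlarge $M$ so that it also bounds the clean residuals of $\boldsymbol\theta_n$. Optimality of $T$ gives

$$|O|\,\rho\Big(\frac{w-M}{\widehat\sigma}\Big)\le|O'|\,\rho\Big(\frac{w+M}{\widehat\sigma}\Big)+n\,\rho\Big(\frac M{\widehat\sigma}\Big).$$

Letting $w\to\infty$ yields $|O|\le|O'|$. For $u>1/2$ this is false with high probability, so $\alpha_n^*(T)\le\alpha$. Now let $u\downarrow1/2$ and $\alpha\downarrow d/2$.

*(a)* Apply the VC bound to the whole sample, intersecting the sets of $\mathcal A_n$ with the event of being unmarked, or with $\{h=0\}$. Both events are independent of the errors. By Lemma A.2, at $s=\widehat\sigma$ the criterion of $T$ divided by $n$ is at least

$$u\,p_D\,\rho((w-M)/s)+(1-u\,p_D)R_s(0)-o_{\mathbb P}(1),$$

while that of the competitor is at most

$$(1-u)\,p_D+(1-p_D)R_s(0)+o_{\mathbb P}(1).$$

The remainders are uniform in $w$ and $s$. Put $b_*=\min_{s\in\mathcal V}R_s(0)>0$. Letting $w\to\infty$, optimality of $T$ gives

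$$u-(1-u)(1-b_*)\le o_{\mathbb P}(1).$$

This is false with high probability if $u>(1-b_*)/(2-b_*)$. Hence

$$\alpha_n^*(T)\le d\,\frac{1-b_*}{2-b_*}+o_{\mathbb P}(1),$$

and the fraction is less than $1/2$. A fraction of the same form arises for redescending location estimators in Huber (1984).

*(c)* Under independence, take for $A$ and $B$ the intervals to the left of the medians of $X_1$ and $X_2$. Then $d=1/2$.

For a continuous density, divide $[0,1]$ into $2r$ equal intervals and let $A=B$ be the union of the odd-numbered ones. Given $j$, swap the intervals in adjacent pairs in one of the coordinates $x_1,x_2$ other than $x_j$. This map preserves $\lambda$, exchanges $D$ with its complement, and moves points by $1/(2r)$. The density is uniformly continuous and bounded below, so $d\to1/2$ as $r\to\infty$. We may take $\bar\alpha=1/3$ for all large $r$, so that $b_*$ does not depend on $r$. ∎

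### A.4 Proof of Theorem 3.3

*(a)* Let $H=1-R_s$, computed with $\rho_0$. If $S(\mathbf t)<s$, then $P_J^*\rho_0((y-m_{\mathbf t})/s)\le1/2$ for every slice. By (A.2) and Lemma A.2,

$$P_JH(m_{\mathbf t}-m_{\boldsymbol\theta_n})\ge\frac12-\alpha-C\delta_n\ge\gamma:=\frac{1-2\alpha}4. \tag{A.6}$$

By (A.3) and Lemma A.4, applied at level $\gamma/\kappa^2$, each additive component of $\mathbf t-\boldsymbol\theta_n$ has oscillation at most a constant $M_1$. These components integrate to zero, so their supremum norms are also at most $M_1$.

Average (A.6) over the slices of one coordinate, and choose $r$ with $H\le\gamma/2$ outside $[-r,r]$. We obtain

$$\mathbb P\big(|a-\mu+(\mathbf b-\boldsymbol\beta)^{\mathsf T}\mathbf Z|\le r+pM_1\big)\ge\gamma/2.$$

The vectors $(a-\mu,\mathbf b-\boldsymbol\beta)$ satisfying this form a bounded set. Otherwise, normalizing an unbounded sequence and passing to a limit would give a unit vector $(a_0,\mathbf b_0)$ with $\mathbb P(a_0+\mathbf b_0^{\mathsf T}\mathbf Z=0)\ge\gamma/2$, contrary to **C5**.

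*(b)* By Lemma A.3, $\widehat\sigma>0$ and $0<2\widetilde\sigma<2s_\alpha^++1$. The feasible set is therefore non-empty, and it is bounded by (a). It is also closed, being the intersection over $J$ and $s>2\widetilde\sigma$ of the closed sets $\{\mathbf t:P_J^*\rho_0((y-m_{\mathbf t})/s)\le1/2\}$. So $\widetilde{\boldsymbol\theta}$ exists, and (a) applies to it.

*(c)* Take $s=3s_0/2$, so that $R_s(0)<1/2$ for $\rho=\rho_0$. By Theorem 3.1, Lemma A.2, **C4** and (A.2), uniformly over slices and $\alpha$-contaminations,

$$P_J^*\rho_0((y-m_{\widehat{\boldsymbol\theta}})/s)\le R_s(0)+C\sqrt\alpha+o_{\mathbb P}(1).$$

For small $\alpha$ the right-hand side is below $1/2$ with high probability, so $S(\widehat{\boldsymbol\theta})\le s$. For small $\alpha$, Lemma A.3 also gives $s<2\widetilde\sigma$. Thus every unconstrained minimizer is feasible, and the two sets of minimizers coincide.

*(d)* Split the sample into two groups by fair coin tosses. Given $\alpha>1/2$, Lemma A.1(b) shows that with high probability each group forms at most a proportion $\alpha$ of every slice. Fix $\mathbf t\in\Theta_n\setminus\{\mathbf 0\}$. Form one contamination by adding $wm_{\mathbf t}$ to the responses of the first group, and another by subtracting it from those of the second. By equivariance the two estimates differ by $w\mathbf t$, so one of them is unbounded as $w\to\infty$. ∎

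### A.5 Proof of Proposition 4.1

The kernel $\Gamma$ is even, has $\Gamma(0)=1$ and vanishes at infinity. For almost every $u>0$ we have $\Gamma'(u)=-f(u/2)$. So $\Gamma$ is Lipschitz with constant $f(0)$, and it is convex and non-increasing on $[0,\infty)$.

*(a)* A minimizer exists by weak compactness. Put $\Phi=\Gamma*\nu_L$. Differentiating the energy along mixtures of $\nu_L$ with a point mass shows that $\Phi\ge W(L)$ on $[0,L]$. Since $\int\Phi\,d\nu_L=W(L)$, equality holds on the support of $\nu_L$.

The function $\Phi$ is convex on each gap of the support, and it is non-increasing as one moves away from the convex hull of the support. Hence $\Phi\le W(L)$ on $\mathbb R$, with equality on $[0,L]$. For any probability $\nu$,

$$\min_{[0,L]}\Gamma*\nu\le\int\Gamma*\nu\,d\nu_L=\int\Phi\,d\nu\le W(L).$$

Translation gives the same bound for other intervals.

*(b)* The function $W$ is positive and non-increasing, and $W(0)=1$. Rescaling measures gives $|W(L)-W(L')|\le f(0)|L-L'|$. The uniform law gives

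$$W(L)\le\frac1L\int_{-L}^L\Gamma\longrightarrow0. \tag{A.7}$$

If $W(L')=W(L)$ for some $L'>L$, then $\nu_L$ is also a minimizer on $[0,L']$, so $\Phi$ is a positive constant on $[L,L']$. This is impossible, since $\Phi$ is convex on $[L,\infty)$ and tends to zero.

*(c)* As $u\to0$, $\Gamma(u)=1-f(0)|u|+o(|u|)$. For a distribution function $G$ on $[0,L]$,

$$\iint|u-v|\,dG(u)\,dG(v)=2\int_0^LG(1-G),$$

and the maximum of this is $L/2$. This gives the expansion at zero.

Next, $\int\Gamma=4\,\mathbb E|\varepsilon|$. Part (a), applied to the uniform law on $[-r,L+r]$, gives $W(L)\ge(L+2r)^{-1}\int_{-r}^r\Gamma$ for every $r>0$. Together with (A.7), this gives the limit at infinity.

For Laplace errors, $\Gamma(u)=e^{-|u|/2}$. Consider the measure with unit masses at $0$ and $L$ and density $1/2$ in between. Its total mass is $2+L/2$, and its convolution with $\Gamma$ equals $2$ throughout $[0,L]$. Integrating this identity against $\nu_L$ gives $(2+L/2)\,W(L)=2$. ∎

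### A.6 Proof of Theorem 4.2

*Upper bounds in (a) and (b).* We use a minimum distance construction in the manner of Yatracos (1985) and Donoho and Liu (1988). Let $\Lambda$ be as in (A.3), and fix $\zeta>0$ with $2\alpha+3\zeta<1$. Let $P_{\mathbf t,J}$ be the law of an observation given $\mathbf X\in J$ when the parameter is $\mathbf t$. Define

$$\mathcal F=\{\mathbf t\in\Theta_n:\ |P_J^*(E)-P_{\mathbf t,J}(E)|\le\alpha+\zeta\ \text{ for all slices }J\text{ and all }E\in\mathcal A_n\}.$$

The total variation distance between $P_{\boldsymbol\theta_n,J}$ and $P_J$ is at most $f(0)\delta_n/\sigma$. By (A.2), with high probability $\boldsymbol\theta_n\in\mathcal F$ for every $\alpha$-contamination.

Take $\mathbf t,\mathbf t'\in\mathcal F$, and put $h=m_{\mathbf t}-m_{\mathbf t'}$ and $\bar m=(m_{\mathbf t}+m_{\mathbf t'})/2$. The set

$$E=\{h\ge0,\ y\ge\bar m\}\cup\{h<0,\ y<\bar m\}$$

belongs to $\mathcal A_n$. Given the covariates, its probability is $F(|h|/(2\sigma))$ under $\mathbf t$ and $1-F(|h|/(2\sigma))$ under $\mathbf t'$. The difference is $1-\Gamma(h/\sigma)$. Hence

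$$P_J\Gamma(h/\sigma)\ge1-2\alpha-2\zeta\qquad\text{for every slice }J.$$

Let $g$ be the difference of the $j$th components of $\mathbf t$ and $\mathbf t'$. Apply (A.3) and Lemma A.4 with $H=\Gamma(\cdot/\sigma)$. Since $k/N\to0$, for large $n$ there is a probability $\nu$ such that

$$H*\nu\ge(1-2\alpha-3\zeta)/\Lambda$$

on the range of $g$. That range is an interval of length $\operatorname{osc}g$. By Proposition 4.1(a) and (b), after rescaling by $\sigma$,

$$\operatorname{osc}g\le\sigma\,W^{-1}\{(1-2\alpha-3\zeta)/\Lambda\}.$$

This bounds the diameter of $\{\Delta(\mathbf t):\mathbf t\in\mathcal F\}$, simultaneously for all $j,x,x'$.

Let $T_n$ be the midpoint between the infimum and the supremum of that set, and let $T_n=0$ if $\mathcal F$ is empty. When $\boldsymbol\theta_n\in\mathcal F$,

$$|T_n-\Delta(\boldsymbol\theta)|\le\frac\sigma2\,W^{-1}\{(1-2\alpha-3\zeta)/\Lambda\}+2\delta_n.$$

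Since $\zeta$ is arbitrary and $W^{-1}$ is continuous, both upper bounds follow.

*A coupling.* Let $h(\mathbf x)$ be an additive function such that, for some $\alpha'<\alpha$,

$$\mathbb E\{\Gamma(h(\mathbf X))\mid X_l\}\ge1-2\alpha',\qquad1\le l\le p. \tag{A.8}$$

Consider parameters $\boldsymbol\theta$ and $\boldsymbol\theta'$ with $m_{\boldsymbol\theta}=0$ and $m_{\boldsymbol\theta'}=\sigma h$. Generate samples from both with the same covariates, coupling the responses maximally. Then $Y_i=Y_i'$ with conditional probability $\Gamma(h(\mathbf X_i))$.

Let $Y_i^*$ equal $Y_i$ or $Y_i'$ according to a fair coin. Given any $X_{il}$, each of the events $\{Y_i^*\ne Y_i\}$ and $\{Y_i^*\ne Y_i'\}$ has probability at most $\alpha'$. By Lemma A.1(b), with high probability the starred sample is an $\alpha$-contamination of both samples. An estimator takes a single value on it, so

$$\mathcal B(\alpha)\ge|\Delta(\boldsymbol\theta)-\Delta(\boldsymbol\theta')|/2. \tag{A.9}$$

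*Lower bound in (a).* We may assume $j=1$. Take $0<L<W^{-1}(1-2\alpha)$, so that $W(L)>1-2\alpha$. Since $X_1$ and $X_2$ have continuous distributions, there are measurable $g_1,g_2:[0,1]\to[0,L]$ such that $g_1(X_1)$ and $g_2(X_2)$ both have law $\nu_L$.

Approximate them in $L_1$ by infinitely differentiable functions $\bar g_1,\bar g_2$ with values in $[0,L]$, chosen so that $\bar g_1(x)=L$ and $\bar g_1(x')=0$. Because $\Gamma$ is Lipschitz, Proposition 4.1(a) shows that $\mathbb E\,\Gamma(a-\bar g_l(X_l))$ can be made arbitrarily close to $W(L)$, uniformly in $a\in[0,L]$, for $l=1,2$.

By independence, $h(\mathbf x)=\bar g_1(x_1)-\bar g_2(x_2)$ then satisfies (A.8) for $l=1,2$. It also does so for $l\ge3$, where the conditional expectation equals the unconditional one. Now (A.9) gives $\mathcal B(\alpha)\ge\sigma L/2$. Letting $L\uparrow W^{-1}(1-2\alpha)$ proves (3).

*(c)* Let $A$ and $B$ be the intervals to the left of the medians of $X_1$ and $X_2$, and put $h(\mathbf x)=w\{\mathbb I_A(x_1)-\mathbb I_B(x_2)\}$. Given any $X_l$, the function $h$ vanishes with probability $1/2$. So (A.8) holds with $\alpha'=1/4$ for every $w>0$. For $\alpha>1/4$, the coupling gives the lower bound $\sigma w/2$ in the enlarged model, and $w$ is arbitrary. ∎
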